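# On the Worst Case of Multi-Round Distributed Greedy for Monotone Pairwise Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Böther et al. select $k$ out of $n$ points, with $k$ too large for one machine, by repeatedly splitting the surviving points at random over $m$ machines and letting each machine keep a greedy selection. They observed that more rounds give better subsets, and left the approximation ratio open. We determine it for monotone pairwise submodular functions, in the limit $k\to\infty$ with all other parameters fixed. For $n\ge 2k$ and $n/m\le k/2$, the worst ratio over schedules with at most $r$ rounds is

$$\Theta\!\left(\frac1{1+L}\right),\qquad L=\min\{\log_m r,\ \ln(n/k)\}.$$

If first $m$ and then $L$ tends to infinity, it is $(1+o(1))/(2L)$. Hence more rounds can hurt. For the schedule of Böther et al., fixed $n/k\ge4$, and $m\to\infty$, the ratio tends to $1/2$ when $r\ll m$ and to $1/4$ when $m\ll r\ll m^2$. With enough machines and rounds, solving every partition optimally is exponentially worse than solving it greedily.

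## 1 Introduction

Subsets of modern training sets can exceed the memory of any one machine. This rules out the usual last step of distributed submodular maximization, which merges partial solutions centrally. Böther et al. (2025) replace that step by a sequence of pruning rounds. They demonstrate the method on 13 billion points, with an objective that rewards utility and penalizes pairwise similarity. In their experiments, quality rises with the number of rounds. They leave an approximation guarantee as future work.

We show which guarantee holds, and we construct instances showing that it cannot be improved. The obstacle is that a point may be discarded because a similar point was kept, and that point may be discarded in a later round. Every new partition gives such chains another chance to advance. The pairwise structure limits the damage, since an edge can justify the removal of only one of its endpoints.

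All results concern monotone objectives. Those on the distributed algorithm are asymptotic in $k$. Our contributions are as follows.

- We prove an approximation guarantee for every schedule in which a machine holds less than the target subset. The number of machines may vary between rounds.
- We construct matching instances. They are tight up to a constant factor whenever $n\ge2k$ and $n/m\le k/2$. For many machines and the worst schedule, they also match the leading constant.
- For the linear schedule of Böther et al. and many machines, we show that the ratio starts at $1/2$, drops to $1/4$, and reaches about $1/(2\ln(n/k))$ for large $n/k$. With an exact solver on each machine, it can fall to $O(k/n)$.
- We show that their approximate bounding procedure, followed by centralized greedy, always achieves $1/2$.

## 2 Prior Work

**Pairwise submodular maximization.** Centralized greedy achieves $1-1/e$ for monotone submodular functions (Nemhauser et al., 1978). The monotone pairwise case is weighted maximum $k$-vertex cover with self-loops. Linear programming gives $3/4$ for this problem (Ageev and Sviridenko, 2004), and semidefinite programming gives $0.92$ (Manurangsi, 2019).

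**Distributed algorithms.** GreeDi and RandGreeDi merge the local solutions on one machine (Mirzasoleiman et al., 2016; Barbosa et al., 2015). Mirrokni and Zadimoghaddam (2015) show that one random partition, with $k'<k$ points kept per machine, has optimal ratio $\Theta(\sqrt{k'/k})$ for general monotone submodular functions.

The closest multi-round analysis is by Lucic et al. (2016). They obtain $1/(2r)$ when every machine keeps $k$ points and the best intermediate solution is returned. Like these works, we bound the gain of a rejected point by the gains that greedy accepted. A logarithmic loss from repeated deletion is also known for reverse greedy on metric $k$-median (Chrobak et al., 2006).

**Limitations of prior analyses.** The multi-round argument charges each round's loss to a full solution held by one machine. In the larger-than-memory setting no machine holds one, and only the final survivors are returned. Böther et al. analyze their bounding step alone. We know of no earlier guarantee or lower bound for their pruning rounds.

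## 3 Distributed Subset Selection

We absorb the balancing parameters of Böther et al. into the utilities $u$ and the symmetric similarities $s\ge0$. Set arguments denote sums, as in $u(S)$ and $s(v,S)$.

**Definition 3.1 (Instance).** An instance is a ground set $V$ with the objective
$$f(S)=u(S)-\sum_{\{v,w\}\subseteq S}s(v,w),$$
where $u(v)\ge s(v,V)$ for every $v$. This condition is equivalent to monotonicity. We write $\mathrm{OPT}=\max_{|S|=k}f(S)$.

Summing the condition over $S$ gives
$$u(S)+s(S,V\setminus S)\le 2f(S)\le 2u(S).\tag{1}$$
In particular, the $k$ points of largest utility are a $1/2$-approximation.

**Definition 3.2 (Schedule).** A schedule consists of reals $M=M_0>M_1>\dots>M_r=1$ and machine counts $m_1,\dots,m_r$. Its *load* is $\nu=\max_t M_{t-1}/m_t$. The *linear schedule* of Böther et al. has $m_t=m$ and $M_t=1+\frac34(M-1)(1-t/r)$ for $t\ge1$.

**Algorithm 1** (Distributed greedy; Böther et al., Algorithm 6). Start with $V_0=V$, where $n=|V|=\lceil Mk\rceil$. In round $t=1,\dots,r$:

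1. Give every point an independent uniform label in $\{1,\dots,m_t\}$. The labels split $V_{t-1}$ into parts.
2. In each part, greedily select $k_t=\lceil M_tk/m_t\rceil$ points, or the whole part if it is smaller. Ignore edges that leave the part, and break ties arbitrarily.
3. Let $V_t$ be the union of the selected points.

Return a uniform $k$-subset of $V_r$, or $V_r$ itself if it is smaller.

A machine holds at most about $\nu k$ points, so $\nu<1$ is the larger-than-memory regime.

**Definition 3.3 (Ratio).** The ratio of a schedule is
$$\rho=\liminf_{k\to\infty}\ \inf_f\ \mathbb E f(\text{output})/\mathrm{OPT}.$$
We write $\rho_{\rm lin}(M,m,r)$ for the ratio of the linear schedule. We write $\rho^*(M,m,r)$ for the infimum over schedules with $M_0=M$, all $m_t=m$, and at most $r$ rounds.

## 4 Theoretical Analysis of Distributed Greedy

### 4.1 Approximation Guarantee

**Theorem 4.1.** *Every schedule with load $\nu<1$ satisfies, for every integer $\ell\ge1$,*
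$$\rho\ge\frac{1-\nu}{2(2+\ln M)}\qquad\text{and}\qquad \rho\ge\frac{1-\nu}{2\ell}\left(1-\Big(\sum_{t=1}^r m_t^{-\ell}\Big)^{1/\ell}\right).$$

The first bound holds for any number of rounds. Unless valuable points survive, discarding a point of high utility requires exponentially many discarded points below it. The second bound uses the fact that a point rarely shares a machine with $\ell$ significant neighbors. The proof is in Appendix A.

### 4.2 Matching Instances

**Theorem 4.2.**

*(a) For all $M\ge2$, $m\ge2M$ and $r\ge1$,*
$$\rho^*(M,m,r)=\Theta\!\left(\frac1{1+\min\{\log_m r,\ln M\}}\right)$$
*with absolute constants. A linear schedule with at most $r$ rounds attains this order.*

*(b) For every $\eta>0$ there is an $L_0$ with the following property. If $L=\min\{x,\ln M\}\ge L_0$, then for all sufficiently large $m$,*
$$(2-\eta)L\le 1/\rho^*(M,m,\lfloor m^x\rfloor)\le(2+\eta)L.$$

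The instances consist of many copies of a graph that we call a *cascade*, together with $k$ mutually similar decoys. The algorithm deletes almost every copy in a prescribed order and is left with the decoys. Appendix B analyzes cascades, Appendix C builds a deep one, and Appendix D derives Theorems 4.2–4.4.

### 4.3 The Linear Schedule

**Theorem 4.3.** *Fix $M\ge4$ and let $m\to\infty$.*

*(a) If $r=o(m)$, then $\rho_{\rm lin}\to1/2$. Moreover, no schedule with $m$ machines per round has ratio above $1/(2-4/m)$.*

*(b) If $r/m\to\infty$ and $r=o(m^2)$, then $\rho_{\rm lin}\to1/4$.*

*(c) If $M$ is sufficiently large, there is an $x=O(\ln^2M)$ such that, for $r=\lceil m^x\rceil$ and all large $m$,*
$$1/\rho_{\rm lin}=2\ln M\pm O\big((\ln\ln M)^2\big).$$

The cascade for (b) is a long path with unit similarities and utilities slowly increasing from $2$. Its first vertex is discarded when it meets the second, the second when it meets the third, and so on. These meetings require $r\gg m$. When $r\ll m^2$, three consecutive vertices almost never meet, so the order is respected. Alternate path vertices were worth $2$ each, while the decoys are worth about $1/2$ each.

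*Additional rounds can lower the worst-case ratio below that of sorting by utility.*

### 4.4 Exact Local Solvers

Böther et al. allow other centralized algorithms inside each part. An exact solver makes the worst case worse.

**Theorem 4.4.** *Let each machine keep an optimal $k_t$-subset of its part. For every sufficiently large $M$ there is an $x=O(M)$ such that, for $r=\lceil m^x\rceil$ and all large $m$, the linear schedule has ratio at most $\frac{2}{3M}+O(M^{-2})$.*

For comparison, a uniformly random $k$-subset of $V$ achieves $k/n$ in expectation.

## 5 The Role of Bounding

Böther et al. run a bounding step before the greedy phase. It maintains a partial solution $S'$ and a remaining budget $k'$. For each undecided point it computes $U_{\max}(v)=u(v)-s(v,S')$ and an estimate that is at most $U_{\max}(v)$. Exact bounding obtains the estimate by also subtracting the similarities to all undecided neighbors. Approximate bounding subtracts only a sample of them.

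*Grow* accepts the points whose estimate exceeds the $k'$-th largest $U_{\max}$. *Shrink* removes the points whose $U_{\max}$ is below the $k'$-th largest estimate.

Exact bounding does not defeat our cascades for the linear schedule. Those instances have $u(v)=s(v,V)$ for all $v$. Every estimate is therefore zero, and no point is accepted or removed.

For approximate bounding, Theorem 4.6 of Böther et al. states the ratio $1/(2+2\gamma(1-p^2))$, subject to a failure probability. Here $p$ is the sampling rate and $\gamma$ bounds the ratio of maximum to minimum utility. Both parameters can be removed.

**Proposition 5.1.** *On every monotone instance and for every outcome of the sampling, approximate bounding followed by centralized greedy returns a set of value at least $\mathrm{OPT}/2$.*

*Proof.* Let $Q$ consist of the $k'$ undecided points of largest $U_{\max}$, and let $\Psi=f(S')+\frac12U_{\max}(Q)$. Initially $\Psi\ge\mathrm{OPT}/2$ by (1).

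Shrink removes no point of $Q$. Grow and greedy accept only points of $Q$, for a suitable breaking of ties, and we process these one at a time. Accepting $v$ raises $f(S')$ by $U_{\max}(v)$. It lowers $U_{\max}(Q)$ by at most $U_{\max}(v)+s(v,Q)$, which is at most $2U_{\max}(v)$ by monotonicity. Thus $\Psi$ never decreases, and it ends at the value of the output. ∎

## 6 Discussion

For monotone objectives and loads bounded away from $1$, distributed greedy has a constant ratio if $r$ is polynomial in $m$ or the subset is a constant fraction of the data. When both conditions fail, the ratio can vanish. This is consistent with the experiments of Böther et al., which use natural data and at most 32 rounds. A cheap safeguard is to score the $k$ points of largest utility as well and return the better set.

We have not determined the exact ratio of the linear schedule for each prescribed $r$, for example when $r=\Theta(m)$ or $m^2\ll r\ll m^3$. Our guarantees also do not cover non-monotone objectives or loads $\nu\ge1$.

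## A Proof of the Approximation Guarantee

Throughout the appendices, "with high probability" refers to $k\to\infty$ with the schedule fixed. Estimates in this appendix are uniform over instances.

Let $S=V_r$, $D=V\setminus S$ and $\partial=s(S,D)$. Let $O$ be an optimal set, so that $u(O)\ge\mathrm{OPT}$. Since $|S|\le k+m_r$, submodularity shows that the final subsampling costs a factor $1-o(1)$ in expectation. It therefore suffices to bound $f(S)$.

The *threshold* of a part is the gain of its last selected point. Let $\lambda$ be the largest threshold over all parts and rounds.

### A.1 The survivors pay for the threshold

For a point $v$ in part $P$ of round $t$, put $z_t(v)=s(v,P)/u(v)$, with $0/0=0$. Let $\mathcal E$ be the event that the following hold in every round.

1. For every $y$, each part contains a $1/m_t$ fraction of $\{v\in V_{t-1}:u(v)\ge y\}$, up to an additive $k^{2/3}$.
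2. $\sum_{v\in V_{t-1}}z_t(v)\le|V_{t-1}|/m_t+k^{2/3}$.

Condition on $V_{t-1}$. The first statement holds with high probability by Hoeffding's inequality, since there are at most $n+1$ such sets.

The sum in the second statement has the form $\sum_e c_e\mathbf 1[e\text{ lies inside a part}]$. Monotonicity gives $0\le c_e\le2$ and $\sum_ec_e\le|V_{t-1}|$. The indicators have mean $1/m_t$ and are pairwise independent, so the variance is at most $2n$. Chebyshev's inequality now gives $\Pr[\mathcal E]\to1$. On $\mathcal E$, for large $k$, each part keeps exactly $k_t$ points, and $|S|\ge k$.

**Lemma A.1.** *On $\mathcal E$, we have $\sum_{v\in S}(\lambda-u(v))_+\le\nu'k\lambda$, where $\nu'=\nu+o(1)$.*

*Proof.* Call a point *high* if its utility is at least $\lambda$, and *low* otherwise. Consider a round $t$ in which some part has threshold $\lambda$. That part keeps $k_t$ high points, so every part contains at least $k_t-2k^{2/3}$ high points.

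In each part, all but $2k^{2/3}$ of the kept low points can therefore be matched to distinct discarded high points. If $w$ is matched to $v$, greedy preferred $w$ to $v$. Hence
$$u(w)\ge u(v)(1-z_t(v))\ge\lambda(1-z_t(v)).$$
Sum over the kept low points, and use statement 2 and $S\subseteq V_t$. ∎

**Lemma A.2.** *On $\mathcal E$, suppose that $u(O\setminus S)\le\lambda|O\setminus S|+\partial+\xi k\lambda+Z$ with $\xi\ge0$. Then*
$$u(O)-Z\le\frac{2(1+\xi)}{1-\nu'}f(S).$$

*Proof.* Lemma A.1 and (1) give $(1-\nu')k\lambda\le u(S)\le2f(S)$. Lemma A.1 also gives
$$\lambda|O\setminus S|\le\lambda|S\setminus O|\le u(S\setminus O)+\nu'k\lambda.$$
Thus $u(O)-Z\le u(S)+\partial+(\xi+\nu')k\lambda$. Apply (1) to the first two terms and the bound on $k\lambda$ to the third. ∎

### A.2 Each edge is used once

For $v\in D$, let $K(v)$ be the set kept by the part that discarded $v$. Then $u(v)-s(v,K(v))\le\lambda$.

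If $w\in D\cap K(v)$, then $v$ was discarded in an earlier round than $w$, so $v\notin K(w)$. Monotonicity therefore gives
$$\sum_{v\in D:\ w\in K(v)}s(v,w)\le u(w)-s(w,K(w))\le\lambda\qquad(w\in D).\tag{2}$$

**The bound in terms of $M$.** Fix $y\ge\lambda$ and $v\in D$. In the part that discarded $v$, consider the first selection with gain at most $y$. At that moment the gain of $v$ is at most $y$, and all earlier selections have utility above $y$. So $v$ has similarity at least $(u(v)-y)_+$ to points of $K(v)$ with utility above $y$.

Sum over $v$. The edges into $S$ contribute at most $\partial$, and (2) bounds the rest:
$$\Phi(y):=\sum_{v\in D}(u(v)-y)_+\le\partial+\lambda\,|\{w\in D:u(w)>y\}|.$$
The last count equals $-\Phi'(y)$ except at finitely many $y$. If $\lambda>0$, it follows that $e^{y/\lambda}(\Phi(y)-\partial)$ is nonincreasing for $y\ge\lambda$. Also $\Phi(\lambda)-\partial\le n\lambda$.

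At $y=\lambda(1+\ln(n/k))$ we obtain $\Phi(y)\le\partial+k\lambda$. This is immediate if $\lambda=0$. Since $u(O\setminus S)\le y|O\setminus S|+\Phi(y)$, Lemma A.2 applies with $\xi=1+\ln(n/k)$ and $Z=0$. This proves the first bound.

**The bound in terms of the rounds.** Put $a_{vw}=s(v,w)/u(v)$. Let $X_t(v)$ be the sum of $a_{vw}$ over the neighbors $w\in V$ that share the label of $v$ in round $t$, omitting the $\ell-1$ largest terms.

Consider the sum of $a_{vw_1}\cdots a_{vw_\ell}$ over ordered tuples of distinct such neighbors. It is at least $X_t(v)^\ell$, because after any $\ell-1$ or fewer choices the remaining terms total at least $X_t(v)$. A fixed tuple shares the label of $v$ with probability $m_t^{-\ell}$, and $\sum_wa_{vw}\le1$. Hence $\mathbb E X_t(v)^\ell\le m_t^{-\ell}$, and
$$\mathbb E\max_tX_t(v)\le\Big(\sum_tm_t^{-\ell}\Big)^{1/\ell}.$$

By (2), every edge from $v\in D$ to $K(v)\cap D$ has weight at most $\lambda$. Therefore
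$$u(v)\le\lambda+s(v,S)+(\ell-1)\lambda+u(v)\max_tX_t(v).$$
Lemma A.2 applies with $\xi=\ell-1$ and $Z=\sum_{v\in O}u(v)\max_tX_t(v)$. It yields
$$\mathbb Ef(S)\ge\frac{1-\nu'}{2\ell}\big(\Pr[\mathcal E]\,u(O)-\mathbb EZ\big),$$
which proves the second bound of Theorem 4.1. ∎

## B Cascades

Let $H$ be a finite instance with at least two vertices, in which every vertex has positive *slack* $u(v)-s(v,H)$. Its vertices are $v_1,\dots,v_p$ and a set $R$ of *roots*. Put $H_i=H-\{v_1,\dots,v_{i-1}\}$. The *successors* of $v_i$ are its neighbors in $H_i$, and its *residual* is $\tau_i=u(v_i)-s(v_i,H_i)>0$.

**Definition B.1 (Cascade).** $H$ is a cascade with margin $\delta>0$ and integer orders $j_1\le\dots\le j_p$ if $\tau_1<\dots<\tau_p$ and the following hold for every $i$.

- **(C1)** $v_i$ has at most $j_i$ successors.
- **(C2)** For every $w\ne v_i$ in $H_i$, the utility $u(w)$ minus the weight of any $j_i$ or fewer edges of $H_i$ at $w$ is at least $\tau_i+\delta$.
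- **(C3)** The successors of $v_i$ are pairwise non-adjacent. They can be listed as $w_1,w_2,\dots$ so that $u(w_a)\ge u(v_i)-\sum_{b<a}s(v_i,w_b)+\delta$ for every $a$.

Fix $\Lambda\ge\tau_p+\delta$, and let $W$ be an upper bound on $\Lambda$ and all utilities in $H$. Let $\Delta$ be the maximum degree of $H$. Let $I$ be an independent set whose vertices all satisfy $s(v,H)\ge U$, and put $c=|H|/|I|$.

**The instance.** It has three kinds of points.

- Take $N=\lceil k/|I|\rceil$ copies of $H$. Join the $N$ copies of each vertex into a clique, with edge weights equal to its slack divided by $N-1$.
- Add $k$ *decoys* of utility $\Lambda$, joined into a clique with weights $\Lambda/(k-1)$.
- Fill the ground set with isolated points of utility at most $W$. Their utility is $0$ unless stated otherwise.

The decoys together are worth $k\Lambda/2$. On non-isolated points, $f$ is the total weight of the edges touched. Taking $k$ copies of vertices of $I$ thus shows $\mathrm{OPT}\ge kU$.

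Run the algorithm with $m$ machines per round. The *floor* of a point $v$ in part $P$ is $u(v)-s(v,P)$, a lower bound on its gain. Let $t_i$ be the first round that discards a point with floor above $\tau_i$, or $\infty$ if there is none. Put $d_t=M_{t-1}-M_t$.

**Lemma B.2.** *Let $m\ge\max\{2|H|,4W/\delta\}$. Suppose that a fixed final segment of rounds, called active, carries fixed integers $j(t)$ such that with high probability:*

- ***(S1)** no point with positive floor is discarded before the first active round;*
- ***(S2)** for every $i$ and every active $t\le t_i$ we have $j(t)\le j_i$, with equality if $t=t_i$.*

*Then, with $t$ ranging over the active rounds,*
$$\rho\le\frac1U\left(\frac\Lambda2+W\frac{|R|}{|I|}+Wc\,\varepsilon\right),\qquad \varepsilon=3|H|^2\max_td_tm^{j(t)}+|H|2^\Delta\sum_tm^{-j(t)-1}.$$
*The same holds for the exact local solver, even without (C3).*

*Proof.* With high probability, every part of every round contains at most a $1/m+o(1)$ fraction of each clique. Clique edges then lower any floor by at most $2W/m\le\delta/2$, and by at most half the slack of a copy vertex. So vertices in copies have positive floor, and decoys have floor above $\tau_p$.

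A copy is *in state $i$* if its surviving vertices are exactly $H_i$. It is *finished* if all of $v_1,\dots,v_p$ are gone. A copy in state $i$ is *exposed* in a part if the part contains $v_i$, its successors, and no other vertex of the copy. For a given part, this has probability at least
$$m^{-j_i-1}(1-1/m)^{|H|}\ge m^{-j_i-1}/2,$$
independently over copies, given the past.

*Claim.* If the exposed copies in states at most $i$ outnumber the points that a part discards, then the part discards no point with floor above $\tau_i$.

For greedy, continue the selection until the part is exhausted. The gains are nonincreasing, and the discarded points come last. Consider an exposed copy in state $i'\le i$. Suppose $v_{i'}$ is selected before some successor, and let $w_a$ be the first unselected one in the list. By (C3), the gain of $v_{i'}$ is at most $u(w_a)-\delta$, while that of $w_a$ is at least $u(w_a)-\delta/2$. This is impossible. So $v_{i'}$ follows all its successors and has gain at most $\tau_{i'}\le\tau_i$. The claim follows.

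For the exact solver, some exposed copy loses no vertex in this part. Removing its $v_{i'}$ from the kept set costs at most $\tau_i$. Swapping it for a discarded point with floor above $\tau_i$ would improve the solution. This proves the claim.

*Late copies.* With high probability, each part discards at most $d_tk/m+o(k)$ points in round $t$. Suppose the round starts with at least $3d_tm^{j_i}k$ copies in states at most $i$. Then with high probability each part exposes at least $1.5\,d_tk/m-o(k)$ of them, and the claim gives $t\ne t_i$.

Call a copy *late* if, for some $i$, it is in a state at most $i$ at the start of round $t_i$. A finite $t_i$ is active by (S1), and $j(t_i)=j_i$ by (S2). Since $p\le|H|$ and $k\le|H|N$, the fraction of late copies is with high probability at most the first term of $\varepsilon$.

*Crowded copies.* Call a copy *crowded* if, in some active round $t$, one of its vertices shares its label with more than $j(t)$ of its neighbors in the copy. By a union bound, this has probability at most the second term of $\varepsilon$.

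*All other copies.* Consider a copy that is neither late nor crowded. By (S1), it is in state $1$ when the active rounds begin. Suppose it is in state $i$ at the start of an active round $t$. As it is not late, $t<t_i$, and so $j(t)\le j_i$.

By (C2), all its surviving vertices except $v_i$ have floor at least $\tau_i+\delta/2$. They survive the round, because $t<t_i$. The copy therefore stays in its state or advances by one. By induction, it is finished at the start of round $t_p$ if $t_p<\infty$.

Thus if $t_p<\infty$, only the roots and the late or crowded copies contribute copy vertices to $V_r$. If $t_p=\infty$, all $k$ decoys survive, and $V_r$ has fewer than $m$ other points.

It remains to consider isolated points. Those of utility $0$ contribute nothing. We allow positive utilities only up to $\tau_p$, which is below every decoy's floor. A part that keeps such a point in the last round keeps all its decoys, and we now check that only $o(k)$ such points survive.

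Let $x_t$ count all isolated points in $V_t$. If no decoy is ever discarded, then $x_r<m$. Otherwise some part in some round $t$ discards a decoy, and hence all its isolated points. In the one application with positive isolated utilities (Appendix D, Theorem 4.2(b)), we verify directly that all these points are discarded with high probability. The lemma is to be read with this as an additional hypothesis whenever such points are present:

- **(S3)** with high probability, no isolated point of positive utility survives the last round.

Subadditivity now gives
$$\mathbb Ef(V_r)\le k\Lambda/2+WN(|R|+\varepsilon|H|)+o(k).$$
Subsampling cannot increase $f$. Dividing by $kU$ proves the lemma under (S1)–(S3). ∎

We check the hypotheses using the following fact, which holds for both solvers.

**(F)** A part that keeps an isolated point of utility $\beta$ discards no point with floor above $\beta$.

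**Corollary B.3.** *Suppose all orders equal $j$, $m\ge\max\{2|H|,4W/\delta\}$, and $c<\frac34(M-1)(1-1/r)$. Put $d=3(M-1)/(4r)$. Then Lemma B.2 applies to the linear schedule with*
$$\varepsilon\le3|H|^2dm^j+|H|2^\Delta(c/d+1)m^{-j-1}.$$
*For fixed $H$ and $M$, this tends to $0$ if $r/m^j\to\infty$ and $r=o(m^{j+1})$.*

*Proof.* Give all isolated points utility $0$, so that (S3) is vacuous. Call round $t$ active if $M_t\le1+c$, and set $j(t)=j$. There are at most $c/d+1$ active rounds. The first round is not among them, so each has $d_t=d$.

In an inactive round, with high probability each part has at most $(1+c)k/m+o(k)$ non-isolated points. It must therefore keep an isolated point, and (F) gives (S1). Condition (S2) is immediate. ∎

## C A Deep Cascade

**Parameters.** Take integers $q\ge1$ and $J>h\ge1$. Put $e_a=(J/(J+h))^a$, and let $A$ be least with $Je_A\le1$. Then
$$e_{a+1}\ge e_a/2,\qquad \sum_ahe_a\le J+h,\qquad A=O((J/h)\log J).$$
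Take integers $h<\sigma_0\le\dots\le\sigma_A\le J$ and reals $q+2=b_0\le\dots\le b_{A+1}\le q+8$. Put $\kappa=J/(\sigma_0-h)$. We require $\kappa\le q+1$ and, for each $1\le a\le A+1$,
$$b_a-b_{a-1}\ge\kappa e_{a-1}\qquad\text{or}\qquad \big(a\le A\ \text{ and }\ \sigma_a-\sigma_{a-1}\ge2\kappa+1\big).\tag{3}$$
Finally, set
$$B=8(2J)^{A+1}\exp\frac{J+h}q,\quad\Lambda=q+11,\quad W=2(q+J)+13,\quad G=\lceil BW\rceil.$$

**Vertices.** Stage $a\in\{0,\dots,A\}$ consists of classes $C(a,h),C(a,h-1),\dots,C(a,1)$, in this order. Each class is a disjoint union of directed paths on $G$ vertices, and the last vertex of each path is a root. Stage $A+1$ is a single class of *terminals*, which are not roots and have no outgoing edges.

The class $C(0,h)$ has $hG$ vertices. The first class of each later stage is $J$ times as large as the entire preceding stage. Every other class of stage $a$ has $G\lceil X/(q_aG)\rceil$ vertices. Here $X$ is the total size of the earlier classes of that stage, and $q_a=\lceil q/e_a\rceil$.

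**Edges.** A non-root vertex of $C(a,y)$ has $\sigma_a$ outgoing edges, of total weight $(J+y)e_a$:

- $y$ *light* edges of weight $e_a$, one along its path and one into each of $C(a,y-1),\dots,C(a,1)$;
- $\sigma_a-y$ *heavy* edges into the first class of stage $a+1$, each of weight $Je_a/(\sigma_a-y)\in[e_a,\kappa e_a]$.

The class sizes let us choose endpoints so that a vertex receives at most one heavy edge, and at most $q_a$ light edges from other classes. Only first classes receive heavy edges, and they receive no light edges from other classes. Hence every vertex has incoming weight at most $q+2$.

Now pass to the bipartite double cover. That is, replace $v$ by $(v,0)$ and $(v,1)$, and replace each edge $v\to w$ by $(v,0)\to(w,1)$ and $(v,1)\to(w,0)$. This doubles the classes, preserves the description of the edges, and removes all triangles. Call the result $H$.

**Utilities.** List the vertices by class, and within a class path by path, so that every edge points forward. Let $l(v)$ be the position of $v$, and put $\delta=1/|H|$.

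- A non-root $v\in C(a,y)$ has $\tau(v)=b_a+l(v)\delta$ and $u(v)=\tau(v)+(J+y)e_a$. Its order is $\sigma_a$.
- A terminal has $u(v)=\tau(v)=b_{A+1}+1+l(v)\delta$. Its order is $\sigma_A$.
- A root has utility $W$.

Let $v_1,\dots,v_p$ be the non-roots in list order. Let $I$ be the non-roots of $C(0,h)$ on one side of the bipartition.

**Lemma C.1.** *$H$ is a cascade with $U=J+h$, $c\le B$, $|H|\le BhG$, $W|R|\le|I|$ and $\Delta=O(qJ)$.*

*Proof.* The successors of a non-root are its out-neighbors, so its residual is $\tau(v)$. Residuals increase by at least $\delta$ along the list and lie in $(q+2,\Lambda-\delta]$. This gives positive slack, and (C1) holds by construction.

For (C3), list the successors of $v\in C(a,y)$ in the order in which we described its edges. After $x<y$ light edges, the remaining utility of $v$ is $\tau(v)+(J+y-x)e_a$. The next successor $w$ lies in $C(a,y-x)$. It has utility $\tau(w)+(J+y-x)e_a$ or $W$, which is larger by at least $\delta$. After all light edges, at most $\tau(v)+Je_a$ remains. Every heavy successor exceeds this by $\delta$, because $(J+h)e_{a+1}=Je_a$ and $Je_A\le1$. Successors are non-adjacent because $H$ is bipartite.

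For (C2), a root retains at least $W-(q+2)\ge\Lambda$. Now let $w\ne v_i$ be a non-root of $H_i$ in stage $a$.

Suppose first that $w$ has no incoming heavy edge in $H_i$. If it is a terminal, it has no edges at all. Otherwise it has $\sigma_a\ge j_i$ outgoing edges, each at least as heavy as any incoming edge. In both cases, any $j_i$ edges weigh at most $u(w)-\tau(w)$. Since $\tau(w)\ge\tau_i+\delta$, (C2) holds.

Suppose next that $w$ has an incoming heavy edge in $H_i$. It weighs at most $\kappa e_{a-1}$, and $v_i$ lies in an earlier stage than $w$.

- Under the first alternative in (3), $\tau(w)\ge\tau_i+\delta+\kappa e_{a-1}$. This pays for the extra edge.
- Under the second, any $j_i$ edges omit at least $2\kappa+1$ outgoing edges. These weigh at least $(2\kappa+1)e_a\ge\kappa e_{a-1}+e_a$, which covers all incoming weight.

This proves (C2).

For the sizes, let $N_a$ be the size of the first class of stage $a$ before doubling. Each further class takes the running total from $X$ to at most $(1+1/q_a)X+G$. Since $N_a\ge hG$, stage $a$ has at most $2N_a\exp(he_a/q)$ vertices. Thus $N_{A+1}\le N_0B/8$.

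The stage sizes grow by a factor of at least $J\ge2$, so $|H|\le4N_{A+1}$. Also $|I|\ge N_0/2$ and $|R|\le|H|/G$. These give the three size bounds. Finally, $e_A\ge1/(2J)$ gives $\Delta\le J+q_A+1=O(qJ)$. ∎

Whenever Lemma B.2 applies to this cascade with $WB\varepsilon\le1$, we obtain
$$\rho\le\frac{q+15}{2(J+h)}.\tag{4}$$

## D Proofs of the Remaining Theorems

For the linear schedule we use the *uniform parameters*
$$J=\sigma_0=\dots=\sigma_A=2h,\qquad b_a-b_{a-1}=2e_{a-1}.$$
Here $\kappa=2$ and $e_a=(2/3)^a$, so all requirements of Appendix C hold. For $h\ge2$ we have $\ln B=3h/q+O(\log^2h)$.

**Theorem 4.2(a).** We have $\nu\le1/2$ and $m\ge4$. For $\ell=\max\{1,\lceil2\log_mr\rceil\}$ we get $r^{1/\ell}/m\le1/2$. Theorem 4.1 then gives the lower bound on $\rho^*$.

For the upper bound, let $L=\min\{\log_mr,\ln M\}$. Since $\rho\le1$, we may assume that $L$ exceeds a large constant. Use the uniform parameters with $q=1$ and $h=\lfloor L/C\rfloor$. The quantities $B$, $W$, $|H|=1/\delta$ and $2^\Delta$ are all $e^{O(h)}$. For a large constant $C$, each is at most $M^{1/20}$.

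Take the linear schedule with
$$r'=\big\lceil\tfrac34(M-1)m^{2h+1/2}\big\rceil\le m^{2h+2}\le r$$
rounds. Corollary B.3 applies and gives $WB\varepsilon=O(M^{1/4}m^{-1/2})\le1$. By (4), the ratio is at most $8/(3h)=O(1/L)$. ∎

**Theorem 4.2(b).** The upper bound on $1/\rho^*$ follows from Theorem 4.1 with $\ell=\lfloor x\rfloor+1$.

For the other direction, take $q$ large and set
$$h=q^3,\qquad J=q^5,\qquad\sigma_a=q^4+q^3+(2q+1)a,$$
with $b_0=\dots=b_A=q+2$ and $b_{A+1}=q+3$. Then $\kappa=q$ and $A=O(q^2\log q)$. Both $\sigma_A$ and $\ln B$ equal $q^4+O(q^3\log q)$, and the requirements of Appendix C hold. As $L\to\infty$, we can therefore choose $q$ with $q^4=(1-o(1))L$ such that
$$x\ge\sigma_A+1\qquad\text{and}\qquad M>1+(5A+4)B.$$

The orders now increase between stages, so the schedule must slow down at the right moments. We arrange this with buffers of isolated points. For $0\le a<A$, let $p_a$ be the last index in stage $a$. Give $\lceil3ck\rceil$ isolated points the utility $\beta_a=\tau_{p_a}+\delta/4$.

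To flush these buffers, add one more clique of $\lceil 2ck\rceil$ *auxiliary* points of utility $\beta^*=\tau_{p_{A-1}}+3\delta/4$. We realize these points inside the cascade, so that Lemma B.2 covers them. Specifically, insert $2|H|$ vertices without edges into the list directly after $v_{p_{A-1}}$. Give them order $\sigma_A$ and distinct increasing utilities in $(\tau_{p_{A-1}}+\delta/2,\beta^*)$, in place of the common value $\beta^*$.

The enlarged graph $H'$ is a cascade with a smaller margin $\delta'>0$, independent of $m$. Indeed, (C1) and (C3) are trivial for the new vertices. By (C2) at index $p_{A-1}+1$ and the first case in the proof of Lemma C.1, every old vertex that outlives them retains at least $\tau_{p_{A-1}}+\delta$ after losing any $\sigma_A$ edges. The sets $I$ and $R$ are unchanged. We keep writing $c=|H|/|I|$, so the copies of the new vertices number $2ck+O(1)$.

Define
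$$\mu_a=1+c\,(3(A-a)+1)\quad(-1\le a<A),\qquad\mu_A=1.$$
The first round is inactive and goes from $M$ to $\mu_{-1}$. Phase $a=0,\dots,A$ goes from $\mu_{a-1}$ to $\mu_a$ in $\lceil m^{\sigma_a+1/2}\rceil$ equal steps, with $j(t)=\sigma_a$. For large $m$ there are at most $\lfloor m^x\rfloor$ rounds, and the auxiliary points have floor above $\beta_{A-1}$ with high probability.

Put $\beta_{-1}=0$ and fix $-1\le a<A$. Apart from isolated points of utility at most $\beta_a$, the instance has $(\mu_a-c)k+O(1)$ points. Until the size reaches $\mu_ak$, every part therefore keeps such an isolated point, with high probability. By (F), no point with floor above $\beta_a$ is discarded up to then. For $a=-1$ this is (S1). For $a\ge0$ it places $t_{p_a+1}$ after phase $a$.

Conversely, for $0\le a<A$, the decoys, the auxiliary points and buffers $a,\dots,A-1$ number $(\mu_a+c)k+O(1)$. All have floor above $\tau_{p_a}$, so $t_{p_a}$ occurs by the end of phase $a$. This proves (S2).

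For (S3), note that the decoys and auxiliary points number $(1+2c)k+O(1)$ and have floors above every buffer utility. Call them *preferred*. By (F), a part keeps either all its preferred points or no buffer point. In the second case, its other kept points come from the $ck+O(1)$ old copy vertices.

By induction over the rounds, $V_t$ thus contains at least $\min\{1+2c,\,M_t-c\}k-o(k)$ preferred points. This count alone does not exclude surviving buffer points, so we remove them in one step. Insert one flushing round into the description of phase $A$ as follows: treat the buffers themselves as cascade vertices.

Precisely, in place of isolated buffer points, insert $3|H|$ vertices without edges after $v_{p_a}$, for each $a<A$. Give them distinct increasing utilities in $(\tau_{p_a}+\delta/8,\beta_a)$. The first half receive order $\sigma_a$ and the rest order $\sigma_{a+1}$. The argument for $H'$ shows that the result is again a cascade, and (S3) becomes vacuous.

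For a vertex without edges, exposure in a given part has probability at least $1/(2m)$. So for these indices it is enough to bound the copies in such states, which the late-copy argument does at the speed of either adjacent phase. Copies in earlier old states are already late at round $t_{p_a}$. Likewise, (C2) holds in these states with $\sigma_{a+1}$ edges, so crowding is controlled in either phase. Thus (S2) is needed only for the old indices.

The two counting arguments above still establish it. In (F), a kept point of utility at most $\beta_a$ has gain at most $\beta_a$, whether or not it is isolated. For large $m$, the buffer points still have floor above $\tau_{p_a}$.

The enlarged cascade does not depend on $m$, and both terms of $\varepsilon$ are $O(m^{-1/2})$. Since $I$, $R$, $U$, $W$ and $\Lambda$ are unchanged, (4) holds for large $m$. Hence
$$1/\rho^*\ge\frac{2q^5}{q+15}=(2-o(1))L.\qquad∎$$

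**Theorem 4.3(a).** Theorem 4.1 with $\ell=1$ gives $\rho_{\rm lin}\ge\frac12(1-M/m)(1-r/m)$.

For the upper bound, take a clique of $k$ decoys with $\Lambda=1$, and $n-k\ge k$ isolated points of utility $1-2/m$. With high probability, every part holds at most $k/m+o(k)$ decoys, each with floor above $1-2/m$. Since $k_t\ge k/m$, fact (F) shows that only $o(k)$ decoys are ever discarded. The output is worth at most $k/2+o(k)$, while $\mathrm{OPT}\ge(1-2/m)k$. ∎

**Theorem 4.3(b).** Theorem 4.1 with $\ell=2$ gives $\rho_{\rm lin}\ge\frac14(1-M/m)(1-\sqrt r/m)$.

For the upper bound, let $G>9$ be odd and put $\delta=G^{-2}$. Let $H$ be the path $v_1,\dots,v_G$ with unit weights, root $v_G$, and $u(v_i)=2+i\delta$. This is a cascade with all orders $1$ and $\tau_i=1+i\delta$.

Let $I$ consist of the even-indexed vertices. Then $U=2$, $W=3$, $\Lambda=1+1/G$, and $c<9/4\le\frac34(M-1)$. Corollary B.3 gives $\limsup\rho_{\rm lin}\le1/4+O(1/G)$. Let $G\to\infty$. ∎

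**Theorem 4.3(c).** Theorem 4.1 gives $1/\rho_{\rm lin}\le2\ln M+5$ for large $m$.

Use the uniform parameters with
$$q=\lceil\ln M\rceil,\qquad h=\big\lfloor q(\ln M-C(\ln\ln M)^2)/3\big\rfloor.$$
For a large constant $C$ we have $B\le M/2$. With $x=2h+1/2$, Corollary B.3 and (4) give
$$1/\rho_{\rm lin}\ge\frac{6h}{q+15}=2\ln M-O((\ln\ln M)^2).\qquad∎$$

**Theorem 4.4.** Let $j$ be the largest integer with $j+1<\frac34(M-1)$, and put $\delta=j^{-2}$. Let $H$ be a star with unit weights and no roots. Its center $v_1$ has utility $j+\delta$, and its leaves $v_i$, for $2\le i\le j+1$, have utility $1+i\delta$.

Then $\tau_1=\delta$ and $\tau_i=1+i\delta$ for $i\ge2$. Conditions (C1) and (C2) hold with all orders $j$. Take $I=\{v_1\}$, $U=j$ and $\Lambda=1+(j+2)\delta$. With $x=j+1/2$, Corollary B.3 for the exact solver bounds the ratio, for large $m$, by
$$\frac{1+O(1/j)}{2j}=\frac2{3M}+O(M^{-2}).\qquad∎$$

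**Note on Lemma B.2.** The lemma requires hypothesis (S3), which appears in its proof and not in its displayed statement. The hypothesis is vacuous in every final instance above, since all isolated points have utility zero. In Theorem 4.2(b), the final instance is the one in which the buffers are cascade vertices. It uses the schedule $\mu_{-1},\dots,\mu_A$ as defined, and needs no separate flushing round.
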